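# Approximating k-set cover within ln k − ln ln ln k − 1.09 for large k

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for unweighted $k$-set cover that runs in polynomial time for every fixed $k$. As $k\to\infty$, its expected approximation ratio is at most $\ln k-\ln\ln\ln k-C+o(1)$, where $C>1.09$ is an explicit integral (numerically $1.133$). The best published ratio we know of is $H_k-0.6402+\Theta(1/k)$. Our guarantee holds against the standard linear relaxation. The constant $C$ is optimal for rounding rules that accept or reject, online, $(\ln k)^{1+o(1)}$ samples per unit of fractional cost. The improvement is asymptotic and gives nothing new for small $k$.

## 1 Introduction

In $k$-set cover we are given a set $V$ of $n$ elements and a collection $\mathcal S$ of subsets of size at most $k$. The goal is to cover $V$ with as few of them as possible. As usual, we take $\mathcal S$ to be closed under subsets.

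The greedy algorithm has ratio $H_k$ [6, 15, 17]. A series of papers lowered this to $H_k-c$:

- $c=1/6$ (Goldschmidt et al. [10]) and $c=1/3$ (Halldórsson [13]);
- $c=1/2$ (Duh and Fürer [7]) and $c\approx0.5026$ (Levin [16]);
- for large $k$, $c\approx0.5902$ (Athanassopoulos, Caragiannis and Kaklamanis [4]) and $c\approx0.6402$ (Fürer and Yu [9]).

The last two results use set packing, whose approximability was recently settled asymptotically [12]. Fürer and Yu suggested that their bound might be optimal. Trevisan [20] proved hardness for ratio $\ln k-O(\ln\ln k)$, and Gupta, Lee and Li [11] asked where the truth lies. For large $k$, published bounds place the integrality gap of the standard relaxation between $\ln k-12\ln\ln k$ [18] and $H_k-1/6$ [8]; see also [5].

We obtain an unbounded saving over $H_k$, with an explicit constant term. Suppose we sample sets from an optimal fractional cover. The number of uncovered elements in a set then fluctuates. Once this number is of order $\ln\ln k$, it pays to prefer the sets where it is unusually large. The difficulty is to do so while covering every element at the same rate, because elements that share many sets survive together.

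Two devices deal with this. The first is a linear correction to the sampling rates. It covers cheaply the elements around which correlations build up, and leaves few correlated pairs among the rest. The second is a martingale score that counts a clump of correlated elements only once.

Several ingredients come from earlier work. Covering in small random steps is Rödl's nibble [19], and reweighting by martingales is in the spirit of Johansson [14]. Alon, Bollobás, Kim and Vu [3] studied such covers under a small-codegree hypothesis, where the logarithm of the degree is the critical set size. We make no such hypothesis. Our correction uses ridge leverage scores [2], and one step uses the pivoting argument of Ailon, Charikar and Newman [1].

Section 2 describes the algorithm and states the results. Section 3 develops the martingale estimates, and Section 4 derives the theorems from them. Section 5 discusses what remains open.

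## 2 Algorithm description

The two bounds we improve are the following.

**Theorem 1 (Athanassopoulos et al. [4]).** *For fixed $k\ge6$ and $\epsilon>0$, $k$-set cover has a polynomial-time algorithm of ratio $H_k-c_k+\epsilon$, where $c_k\to 77/60-\ln2$.*

**Theorem 2 (Fürer and Yu [9]).** *The same holds with $c_k\to4/3-\ln 2$.*

For weights $w$ on sets, write $w(f)=\sum_{S\ni f}w_S$ and $w(f,g)=\sum_{S\ni f,g}w_S$. For weights $p$ on elements, write $p(A)=\sum_{f\in A}p_f$.

Let $x$ be an optimal fractional cover and let $\tau=\sum_Sx_S$. By closure under subsets we may assume that $x(f)=1$ for all $f$, so $n\le k\tau$. Sums over sets range over the support of $x$. To *sample* $w$ is to draw independent variables $N_S\sim\mathrm{Poisson}(w_S)$ and buy the sets with $N_S>0$.

Throughout, $k$ is sufficiently large. Put $L=\ln\ln k$, $L'=L-L^{0.9}$, $G=24\ln L$, and
$$\eta=1/\lceil e^{L^{0.1}}\rceil,\quad \lambda=e^{-L^{0.2}},\quad T=\lceil\lambda^{-5}\rceil,\quad R=e^{L^{0.3}},\quad D=e^L/R^{10},\quad \delta=Le^{-L}.$$
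Each of $L,\ 1/\eta,\ 1/\lambda,\ R,\ e^L$ exceeds every fixed power of its predecessor. We use this without comment.

Elements $f,g$ are *adjacent*, written $f\sim g$, if $x(f,g)\ge\delta$. In particular, $f\sim f$. Let $h(\kappa)=\kappa\ln\kappa-\kappa+1$. For $u>0$, define $\gamma(u)\in(0,1)$ by $u\,h(1/\gamma(u))=1$.

**Algorithm SCT$_k$.**

**Sampling phase.** Choose $t_1$ uniformly among the $T$ integers for which $T_1:=\ln(k/L^2)-t_1$ lies in $[T,2T)$. Start with all counters $G_v,\Lambda_S,c_S$ equal to zero. For $t=1,\dots,t_1$ do:

1. Let $\omega=e^{t-1}/k$, and let $X$ be the set of uncovered $v$ with $G_v\le G$. Put
$$s_S=\omega|S\cap X|,\qquad o_S=\omega^2\sum_{f,g\in S\cap X}x(f,g).$$
Call $S$ *big* if $s_S>L$. A set that is not big is *tight* if $o_S>\lambda^2$, and *loose* otherwise.
2. Let $b_v$ be the vector with entry $\sqrt{x_S}$ at each loose $S\ni v$ and $0$ elsewhere. Put
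$$P=\omega\sum_{v\in X}b_vb_v^{\mathsf T},\quad \Phi=P(P+\lambda)^{-1},\quad \ell_v=b_v^{\mathsf T}\Phi b_v,\quad \sigma_v=\sum_{S\ni v\text{ big}}x_S.$$
3. Sample $x$, and put $\xi_S=(x_S-N_S)/\sqrt{x_S}$. Add $(\Phi\xi)_S/(4\sqrt{x_S})$ to $\Lambda_S$. Add $1$ to $c_S$ if $S$ is big. Add $\ell_v+\sigma_v$ to $G_v$ for every $v$.

**Correction phase.** Define
$$y_S=x_S\big(T_1+\Lambda_S+\Lambda_S^2/T_1+c_S\big)\ge0,\qquad y'_S=\min(y_S,2T_1x_S),\qquad y''=y-y'.$$
Let $q_v=\sum_{S\ni v}x_S\Lambda_S^2/T_1$. Call $v$ *regular* if $G_v\le G$, $q_v\le G$ and $y(v)\ge T_1-G$.

Sample $y''$. Let $W$ be the set of regular elements still uncovered, and put $p_f=e^{-y'(f)}$. If $S$ would be big in round $t_1+1$, set $S^*=\emptyset$. Otherwise set
$$S^*=\Big\{f\in S\cap W:\ \sum_{g\in S\cap W,\ g\sim f}p_g\le\sqrt\lambda\Big\}.$$

**Tilting phase.** Time runs continuously from $0$ to $T+\lceil3\ln L\rceil$. Multiples of $\eta$ are *checkpoints*. Initially the elements of $W$ are *live*.

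At each checkpoint we assign rates $z_Q$ to *pieces* $Q$. A piece is a set of live elements, attached to a member of $\mathcal S$ that contains it. Until the next checkpoint, the pieces fire as independent Poisson processes. A firing buys the attached set and kills exactly the elements of the piece.

- At a checkpoint $t<T$, each $S$ offers the piece formed by its live elements (possibly empty) at rate $y'_S/T$.
- At a checkpoint $t\ge T$, compute the scores $Y_S$ and the parameters $\beta_S$ for target $t$, as described below. Let
$$\alpha_S=(1+1/L)\,x_SY_S\cdot\begin{cases}1&\text{if the score of $S$ has failed,}\\ 1/(1+\beta_S)&\text{otherwise,}\end{cases}$$
and let $\alpha^*(v)=\sum_{S:\,v\in S^*}\alpha_S$. Distribute the rate $\alpha_S$ over the subsets of the live part of $S^*$, retaining each $v$ independently with probability $\min(1,1/\alpha^*(v))$. A live $v$ with $\alpha^*(v)<1$ is *deficient*. For such $v$, also offer $\{v\}$ at rate $1-\alpha^*(v)$.

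Thus a live element $f$ dies at the deterministic rate $r_f(t)$, which is $y'(f)/T$ before time $T$ and $1$ afterwards.

Before the pieces are used, large ones are cut. Give $f$ the reference mass $\bar m_f=\exp(-\int_{\min(t,T)}^Tr_f)\le1$. Cut each piece $Q$ into at most $1+2\bar m(Q)/R$ pieces of reference mass at most $R$. Each inherits the rate and the attached set of $Q$.

**Final phase.** Cover each uncovered element by a singleton.

**The scores.** Fix a target checkpoint $t^\circ\ge T$. At time $t\le t^\circ$, the *mass* of $f$ is $m_f=\exp(-\int_t^{t^\circ}r_f)$ if $f$ is live, and $0$ otherwise. For a set $S$, let $\mu=p(S^*)e^{T-t^\circ}$ be the initial mass of $S^*$. Define $\beta=\beta_S$ by
$$1/(1+\beta)=\gamma\big((\mu+1/L)/L'\big).$$
A set of elements is *independent* if no two distinct members are adjacent. Put
$$Z(A)=\sum_{I\subseteq A\text{ independent}}\ \prod_{f\in I}\beta m_f .$$
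We maintain an *active* set $A$, initially $S^*$, from which dead elements are dropped. We also keep a list of *banked* parts $B$, each with the mass $u_B$ it had when it was banked. The score is
$$Y=Y_S=e^{-\beta\mu}\,Z(A)\prod_B(1+\beta u_B).$$

A partition of $A$ *misclassifies* a pair if the pair is adjacent and separated, or nonadjacent and in one part. The *defect* of $f$ is the mass of the elements misclassified with $f$. The partition is *good* if $\sum_fm_f\,\mathrm{defect}(f)\le\eta^2$. At every checkpoint from $0$ to $t^\circ$ inclusive, do the following.

- If $Y>D$, or if no good partition exists, the score *fails*. It keeps its current value from then on.
- Otherwise take a good partition. If some part has mass at least $1$, a *banking* occurs. The elements of defect greater than $\eta$ are marked *spoiled*; their total mass is at most $\eta$. All parts of mass at least $1$ are banked. Then the banked and the spoiled elements leave $A$.

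For fixed $k$, the numbers of rounds, of checkpoints and of partitions of a set are constants, so the running time is polynomial. We describe the algorithm with real arithmetic. None of the thresholds is delicate. Multiplying each by a random factor in $[1-R^{-1},1]$ does not affect the estimates below, and lets polynomially many bits decide all comparisons except with probability $2^{-n}$.

Our main result involves the constant
$$C=-1-\int_0^1\ln(u-1-\ln u)\,du .$$

**Theorem 3.** *On every instance of unweighted $k$-set cover with fractional optimum $\tau$, algorithm SCT$_k$ returns a cover of expected size at most*
$$\big(\ln k-\ln\ln\ln k-C+o(1)\big)\,\tau .$$
*The term $o(1)$ depends only on $k$ and tends to $0$ as $k\to\infty$. Moreover, $C>1.09$.*

Apart from $o(\tau)$ sets in expectation, the algorithm uses each $S$ with total intensity $O(\ln k)\,x_S$. The next theorem shows that $C$ is the right constant for samples of this size. A *scanning rule* sees $N$ sets drawn independently from $x/\tau$, accepts or rejects each on arrival, and finishes with singletons.

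**Theorem 4.** *Let $x$ be uniform on all $k$-subsets of $V$, with $n$ sufficiently large in terms of $k$. Every scanning rule with $N\le(\ln k)^{1+o(1)}\tau$ has expected cost at least $(\ln k-\ln\ln\ln k-C-o(1))\tau$.*

**Table 1.** Approximation ratios as $k\to\infty$, with constants rounded.

| Greedy | [7] | [16] | [4] | [9] | SCT$_k$ |
|---|---|---|---|---|---|
| $H_k$ | $H_k-0.5$ | $H_k-0.5026$ | $H_k-0.5902$ | $H_k-0.6402$ | $H_k-\ln\ln\ln k-1.71$ |

## 3 Analysis through martingales

Sums over pairs and triples of elements are over ordered tuples.

### 3.1 Sampling and correction

For the analysis, let the sampling rounds continue forever, independently of $t_1$. Write $\mathbb E^v$ for expectation when no set containing $v$ is ever drawn. Over the first $t$ rounds, this is conditioning on an event of probability $e^{-t}$.

**Two budgets.** Since $0\preceq\Phi\preceq\mathrm{Id}$, we have $\ell_v+\sigma_v\le1$. So $G_v$ grows by at most $G+1$ in total during the rounds with $v\in X$. As $n/k\le\tau$,
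$$\mathbb E\sum_t\omega\sum_{v\in X}(\ell_v+\sigma_v)\le(G+1)\tau.\tag{1}$$
Note that $\omega\sum_{v\in X}\ell_v=\operatorname{tr}P\Phi$. Comparing eigenvalues gives
$$\operatorname{tr}\Phi^2\le\lambda^{-1}\operatorname{tr}P\Phi,\qquad \operatorname{tr}\big((P-P\Phi)^2\big)\le\lambda\operatorname{tr}P\Phi.\tag{2}$$

Let $s'$ be the next value of $s_S$, before the elements with $G_v>G$ are dropped. It has mean $s_S$ and is at most $e\,s_S$. Its variance is $\omega^2\sum_{f,g\in S\cap X}(e^{x(f,g)}-1)\ge o_S$.

Let $\psi(s)=s-s^2/(6L)$ on $[0,3L]$, and let $\psi$ be constant afterwards. This function is concave and nondecreasing, so $\psi(s_S)$ is a supermartingale. It starts at no more than $1$. When $S$ is not big, it loses at least $o_S/(6L)$ in expectation. Hence
$$\mathbb E\sum_t\ \sum_{S\text{ not big}}x_So_S\le6L\tau.\tag{3}$$

**The cost of $y$.** Each $\Lambda_S$ is a martingale with mean zero, and $\xi$ has identity covariance. By (1) and (2),
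$$\mathbb E\sum_Sx_S\Lambda_S^2\le\mathbb E\sum_t\operatorname{tr}\Phi^2\le(G+1)\tau/\lambda.$$
In each round, $L\sum_{S\text{ big}}x_S\le\omega\sum_{v\in X}\sigma_v$. So (1) gives $\mathbb E\sum_Sx_Sc_S\le(G+1)\tau/L$. Therefore
$$\mathbb E\Big[t_1\tau+\sum_Sy_S\Big]\le\big(\ln(k/L^2)+o(1)\big)\tau.\tag{4}$$

**Irregular elements.** Fix $v$ and a round, and put $u_Q=(\Phi b_v)_Q/\sqrt{x_Q}$. This vanishes unless $Q$ is loose. For loose $Q$, column $Q$ of $P$ has squared norm at most $x_Qo_Q\le x_Q\lambda^2$. So column $Q$ of $\Phi$ has norm at most $\sqrt{x_Q}$, and $|u_Q|\le1$. Also,
$$\sum_{Q\ni v}x_Qu_Q=\ell_v,\qquad \sum_Qx_Qu_Q^2=\|\Phi b_v\|^2\le\ell_v .$$
The round adds $\zeta=\frac14\sum_Qu_Q(x_Q-N_Q)$ to $\sum_{S\ni v}x_S\Lambda_S$. Given the past,
$$\mathbb E^ve^{-2\zeta}=\exp\Big(-\frac{\ell_v}2+\sum_{Q\not\ni v}x_Q\big(e^{u_Q/2}-1-u_Q/2\big)\Big)\le e^{-\ell_v/4}.$$

Put $d_v=y(v)-T_1$ and $E_v=\exp(-d_v+G_v/8+q_v)$. Multiply over the rounds, and use $\sum_{S\ni v}x_Sc_S=\sum_t\sigma_v$. This gives $\mathbb E^vE_v^2\le1$, and in particular $\mathbb E^ve^{-d_v}\le1$. If $v$ is irregular, then $e^{-d_v}\le e^{-G/8}(E_v+E_v^2)$, and $e^{-G/8}=L^{-3}$.

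Before time $T$, the firings of the first piece of each set form a sample of $y'$. So an element left by the sampling phase is uncovered at time $T$ with probability at most $e^{-y(v)}$. Since $ne^{-t_1-T_1}\le L^2\tau$, at most $2\tau/L$ irregular elements remain in expectation. In the same way, $\mathbb Ep(W)\le L^2\tau$.

**Adjacent pairs.** Fix $t_1$. After $t$ rounds, with the current $X$ and $\omega=e^t/k$, let
$$\Psi_t=\omega^2\sum_{f,g\in X:\ \delta\le x(f,g)\le\lambda^4}x(f,g)\,e^{-\delta(t_1-t)-2G_f-2G_g}.$$
Then $\Psi_0\le\tau e^{-\delta t_1}\le\tau e^{-L/2}$.

A pair survives a round with probability $e^{x(f,g)-2}$. So in expectation its term is multiplied by at most $\exp(2(x(f,g)-w))$, where $w=\ell_f+\sigma_f+\ell_g+\sigma_g$. Only terms with $x(f,g)>w$ can grow, and each grows by at most $3\omega^2x(f,g)^2$. Split the codegree as
$$x(f,g)=x_{\rm big}(f,g)+b_f^{\mathsf T}\Phi b_g+x_{\rm tight}(f,g)+b_f^{\mathsf T}(\mathrm{Id}-\Phi)b_g .$$
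The first two terms sum to at most $w/2$. For a growing term, therefore,
$$x(f,g)^2\le8\lambda^4x_{\rm tight}(f,g)+8\big(b_f^{\mathsf T}(\mathrm{Id}-\Phi)b_g\big)^2.$$
Over all $f,g\in X$ we have
$$\omega^2\sum x_{\rm tight}(f,g)=\sum_{S\text{ tight}}x_Ss_S^2\le\frac{L^2}{\lambda^2}\sum_{S\text{ not big}}x_So_S,$$
$$\omega^2\sum\big(b_f^{\mathsf T}(\mathrm{Id}-\Phi)b_g\big)^2=\operatorname{tr}\big((P-P\Phi)^2\big).$$
By (1)–(3), it follows that $\mathbb E\Psi_{t_1}=O(\lambda G)\tau$.

From here on, $\omega$, $X$ and "big" refer to round $t_1+1$, so that $e^{-T_1}=L^2\omega$. We have $y''_S\le x_S(2\Lambda_S^2/T_1+c_S)$, so $y''(f)\le3G$ for regular $f$. Given the sampling phase, regular elements $f,g\in X$ satisfy
$$p_f\le L^2\omega e^{4G},\qquad \mathbb E\big[p_fp_g\mathbf 1_{f,g\in W}\big]=e^{-y(f)-y(g)+y''(f,g)}\le L^4\omega^2e^{5G}.\tag{5}$$
The first bound gives $p(S^*)\le L^{99}$.

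Since $t_1$ is uniform on $T$ values, round $t_1+1$ takes at most a $1/T$ share of the budgets (1) and (3) in expectation. Use $\Psi_{t_1}$ for pairs of codegree at most $\lambda^4$, and (3) for the other pairs. This gives
$$\mathbb E\sum_{S\text{ not big}}x_S\sum_{f,g\in S\cap W,\ f\sim g}p_fp_g\le L^4e^{5G}\Big(e^{4G}\,\mathbb E\Psi_{t_1}+\frac{6L\tau}{T\lambda^4}\Big)\le L^{O(1)}\lambda\tau.$$

Let $\mathrm{loss}=\sum_Sx_S\,p((S\cap W)\setminus S^*)$. By the last display, the sets that are not big contribute at most $L^{O(1)}\sqrt\lambda\,\tau$ to its expectation. By (1) and (5), the big sets contribute at most $L^{O(1)}\tau/T$. We summarize.

**Lemma 1.** *Inequality (4) holds, and the final phase buys at most $2\tau/L$ singletons for irregular elements in expectation. Moreover, $\mathbb Ep(W)\le L^2\tau$, $\mathbb E\,\mathrm{loss}\le\eta\tau$, and $p(S^*)\le L^{99}$ for all $S$.*

### 3.2 Growth of the scores

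For the rest of Section 3, condition on the first two phases and fix a target $t^\circ$. Note that $t^\circ\le2T$. Each mass $m_f$ is a martingale, and $m_f\le\bar m_f$. Lemma 1 gives $L^{-50}\le\beta\le L^2$.

The following properties of $Z$ hold for arbitrary nonnegative masses.

- **(Z1)** The independent sets containing a given set $I$ contribute at most $Z\prod_{f\in I}\beta m_f$.
- **(Z2)** Lowering masses by a total of $u$ multiplies $Z$ by a factor in $[e^{-\beta u},1]$.
- **(Z3)** Deleting an adjacency $fg$ multiplies $Z$ by a factor in $[1,1+\beta^2m_fm_g]$.

By (Z3), if $B_1,\dots,B_j$ are some of the parts of a good partition of $A$, then
$$Z(A)=e^{\pm\beta^2\eta^2}\,Z\Big(A\setminus\bigcup_iB_i\Big)\prod_i\big(1+\beta m(B_i)\big).\tag{6}$$
This remains true if masses are lowered.

**Deterministic bounds.** After a successful checkpoint, $A$ has a good partition whose parts have mass below $1$. Until the next checkpoint, masses grow by a factor of at most $e^{4\eta}$, because $r_f\le4$.

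Consider a part of mass $u$ in a good partition at that next checkpoint. Weighing its adjacent pairs gives $u^2-\eta^2\le e^{8\eta}(u+\eta^2)$. Hence
$$u\le u_*:=1+10\eta.$$
This also holds at time $0$, by the definition of $S^*$.

At a successful checkpoint we have $Y\le D$. By (6), the active and banked mass together is then at most $2(\ln D+\beta\mu+1)/\ln(1+2\beta)\le M:=L^{160}$. Consequently, until the score fails, $m(A)\le2M$ and there are at most $M$ bankings. By (Z2) and (6), $Y\le2D$ at all times.

These facts hold for every target. So, for live elements, the rates always satisfy
$$z(f)=r_f\le4,\qquad z(f,g)\le3D\delta\le R^{-9}\ \text{ if }f\not\sim g,\qquad m(Q)\le2R\ \text{ for each piece }Q.\tag{7}$$

**Companion processes.** We define three processes alongside $Y$. Each is held constant after a failure.

1. Let $\theta=L^{-1/2}$, and define $\beta'$ by $1+\beta'u_*=(1+\beta u_*)^{1+\theta}$. Then $\beta'\le2\beta$. Let $Y'$ be given by the formula for $Y$ with $\beta'$ in place of $\beta$, using the same active set and banked parts.
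2. For $v\in S^*$, let $F_{S,v}$ be obtained from $Y$ by setting to zero the masses of all elements adjacent to $v$, both in $A$ and in the banked parts. The factor $e^{-\beta\mu}$ is unchanged, so $F_{S,v}\le Y$.
3. Let $J(f,g)=\int_0^tz(f,g)$. For distinct adjacent $f,g\in A$, let $Y^{fg}$ be obtained from $Y$ by removing $f,g$ from $A$ and multiplying each other active mass $m_a$ by $e^{-J(f,a)-J(g,a)}$. Summing over such pairs, put
$$\Delta=\sum m_fm_g\,e^{-J(f,g)}\,Y^{fg}.$$

**Drift.** A monomial $\prod_{f\in I}m_f$ has drift equal to its value times
$$\sum_Qz_Q(|Q\cap I|-1)^+ .$$
This factor is nonnegative, and it is at most the sum of $z(f,g)$ over the two-element subsets of $I$.

For independent $I$, the factor is at most $R^{-9}|I|^2$. This covers the monomials of $Y$, $Y'$ and $m_vF_{S,v}$. In $\Delta$, the factors $e^{-J}$ cancel the contribution of every pair that involves $f$ or $g$, so the same upper bound holds. By (Z1), the weighted average of $|I|^2$ is $L^{O(1)}$. So each of these four processes has relative drift at most $R^{-8}$.

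**Bankings.** By (6) and (Z2), a banking changes $Y$, $Y'$ and $F_{S,v}$ by factors within $e^{\pm4\beta\eta}$.

A term of $\Delta$ survives a banking only if $f$ and $g$ are neither banked nor spoiled. In that case the newly banked elements adjacent to $f$ or $g$ have mass at most $2\eta$. Every other newly banked element $a$ has $J(f,a),J(g,a)<1/R$. So the discounts reduce the newly banked mass by at most $3\eta$. By (6), the term grows by a factor of at most $e^{4\beta\eta}$.

Since $2TR^{-8}+4\beta\eta M=o(1/L)$, optional stopping gives the next statement.

**Lemma 2.** *Let $H$ be any of $Y$, $Y'$, $m_vF_{S,v}$ and $\Delta$. For stopping times $s\le s'\le t^\circ$, taken just before or just after any banking at those times,*
$$\mathbb E[H(s')\mid\text{history up to }s]\le(1+1/L)H(s).$$

### 3.3 Failures

At time $0$ we have $Y,Y'\le1$ and $\Delta\le\sqrt\lambda M$.

**Failure with a good partition.** Here $Y>D$. By convexity, $(1+\beta u)^{1+\theta}\le1+\beta'u$ for $0\le u\le u_*$. Applying (6) to $Y$ and to $Y'$ gives
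$$Y^{1+\theta}\le2Y'\exp\big((\beta'-(1+\theta)\beta)\mu\big).$$

Comparing second derivatives shows that, for $b\ge0$,
$$(1+b)^{1+\theta}-1-(1+\theta)b\le\theta(1+\theta)(1+b)^\theta h(1+b).$$
It also shows that $h(1+\beta u_*)\le u_*^2h(1+\beta)$. Take $b=\beta u_*$ and use $\mu h(1+\beta)\le L'$. The exponent above is then at most $\theta(L'+L^{0.6})$.

By Lemma 2, such failures contribute at most
$$4D^{-\theta}e^{\theta(L'+L^{0.6})}=4e^{-\theta(L^{0.9}-L^{0.6}-10L^{0.3})}\le\eta$$
to $\mathbb EY$.

**Failure with no good partition.** Let $\Theta=\sum m_am_fm_{a'}$, summed over active triples with $a\sim f\sim a'$ and $a\not\sim a'$. We first show that $\Theta$ cannot be very small at such a failure.

Give each $f\in A$ an exponential clock of rate $m_f$, and call $f$ a pivot if its clock rings by time $s$. Group the elements by their earliest adjacent pivot. Elements with no adjacent pivot form singletons.

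A pair can be misclassified in only two ways. Either it forms, in some order, a triple of $\Theta$ together with a pivot. Or it is adjacent, and its members have no adjacent pivot. So the expected value of $\sum_fm_f\,\mathrm{defect}(f)$ is at most $3s\Theta+m(A)/s$. Optimizing over $s$, we see that the absence of a good partition forces
$$\Theta\ge\eta^4/(24M).\tag{8}$$

Call distinct elements $f,g$ *linked* if $J(f,g)\ge1/R$. By (7), linked elements are adjacent. Define:

- $\Theta_f=\sum m_am_{a'}$, over nonadjacent active $a,a'$ that are both linked to $f$;
- $\Theta^{\rm link}=\sum_{f\in A}m_f\Theta_f$;
- $\Gamma=\sum m_fm_g$, over distinct active $f,g$ that are adjacent but not linked.

Then $\Theta\le\Theta^{\rm link}+4M\Gamma$.

Take a pair $f,g$ counted by $\Gamma$. Let $K$ consist of $f$, $g$ and the active elements linked to either of them. An independent set with at least three members in $K$ has two members linked to $f$, or two linked to $g$. So, by (Z1),
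$$Z(A)\le(1+2\beta M)^2Z(A\setminus K)+\beta^2(\Theta_f+\Theta_g)Z(A).$$
Outside $K$, the discount factors in $Y^{fg}$ are at least $e^{-2/R}$. Also $e^{-J(f,g)}\ge e^{-1/R}$. Sum over the pairs, and use (Z2) and $Y\le2D$. We get
$$Y\Theta\le L^{O(1)}\big(\Delta+D\,\Theta^{\rm link}\big).\tag{9}$$

It remains to bound $\Theta^{\rm link}$. Put $\Xi_f=\sum_{a\in W\setminus\{f\}}m_aJ(f,a)$. The elements linked to $f$ have mass at most $R\,\Xi_f$, and nonadjacent pairs have codegree below $\delta$. Hence, at every time,
$$\sum_Sx_S\Theta^{\rm link}_S\le\delta R^2\sum_fm_f\Xi_f^2 .$$

Now let $\mathbb E^f$ denote conditioning on $f$ being live at $t^\circ$. Since the death rate of $f$ is deterministic, this conditioning simply suppresses the pieces that contain $f$. We have $J\le8T$. By (7), the drift of $\Xi_f$ under $\mathbb E^f$ is
$$\sum_am_az(f,a)(1+J(f,a))=O(RT).$$
The jumps of $\Xi_f$ have size $O(RT)$, and their sum weighted by the rates is at most $4\Xi_f$. Thus $\mathbb E^f\Xi_f=O(RT^2)$ and $\frac{d}{dt}\mathbb E^f\Xi_f^2\le O(RT)\,\mathbb E^f\Xi_f$. It follows that $\mathbb E^f\Xi_f^2\le R^3$, and so
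$$D\,\mathbb E\sum_Sx_S\Theta_S^{\rm link}\le LR^{-5}p(W).$$

Sum this over the at most $2T/\eta$ checkpoints, and apply Lemma 2 to $\Delta$. By (8) and (9), failures of the second kind contribute at most
$$L^{O(1)}\eta^{-4}\big(\sqrt\lambda\,\tau+T\eta^{-1}R^{-5}p(W)\big)$$
to $\sum_Sx_S\,\mathbb EY_S$. Together, the two cases give the following.

**Lemma 3.** $\sum_Sx_S\,\mathbb E\big[Y_S\mathbf 1_{S\text{ fails}}\big]\le2\eta\,(\tau+p(W))$.

### 3.4 Deficient elements

Suppose that $v\in S^*$ is live at $t^\circ$ and the score of $S$ has not failed. Then $m_v=1$, so $v$ has been banked or spoiled.

If $v$ is not spoiled, its part had mass at least $1$ when it was banked, and at most $\eta$ of this mass was nonadjacent to $v$. Hence $Y_S/(1+\beta_S)\ge F_{S,v}/(1+L^2\eta)$. For a failed score we have $Y_S\ge F_{S,v}$ directly.

Put $F_v=\sum_{S:\,v\in S^*}x_SF_{S,v}$. Let $F_v^{\rm sp}$ be the part of this sum that comes from the sets in which $v$ is spoiled. At time $t^\circ$,
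$$\alpha^*(v)\ge\frac{1+1/L}{1+L^2\eta}\big(F_v-F_v^{\rm sp}\big).\tag{10}$$
We bound three possible shortfalls.

**At the start.** By (Z3) and the definition of $S^*$, every $A'\subseteq S^*$ satisfies $Z(A')\ge\exp(\beta m(A')-\beta^2\sqrt\lambda\,\mu)$ at time $0$. Removing the elements adjacent to $v$ costs mass at most $\sqrt\lambda$. Hence
$$F_v(0)\ge x^*(v)-\eta,\qquad\text{where } x^*(v)=\sum_{S:\,v\in S^*}x_S.$$
Also, $\sum_vm_v(0)(1-x^*(v))\le\mathrm{loss}$.

**Along the way.** Under $\mathbb E^v$, the process $F_v$ is the sum of a martingale, a nonnegative drift and the changes at bankings. Lemma 2 gives $\mathbb E^vF_{S,v}\le2$ at stopping times. So the changes at bankings have expected total size at most $L^{O(1)}\eta$.

By (Z2), the firing of a piece $Q$ lowers $F_v$ by at most
$$L^2\sum_{S:\,v\in S^*}x_SF_{S,v}\sum_{f\in Q\cap A_S,\ f\not\sim v}m_f,$$
where $A_S$ is the active set of $S$, taken to be empty after a failure. By (7), this is at most $L^2\cdot2D\cdot\delta\cdot2R\le R^{-8}$. The sum of these decreases, weighted by the rates $z_Q$, is at most $8L^2MF_v$. So the martingale has variance at most $R^{-7}$, and
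$$\mathbb E^v\big(F_v(0)-F_v(t^\circ)\big)^+\le L^{O(1)}\eta.$$

**Spoiled elements.** Each banking spoils mass at most $\eta$. Apply Lemma 2 to $m_vF_{S,v}$ from the moment $v$ is spoiled. Then use $F_{S,v}\le Y_S$, and apply Lemma 2 to $Y_S$ at each of the at most $M$ bankings. This gives
$$\mathbb E\sum_vm_v(t^\circ)F_v^{\rm sp}\le4\eta M\tau .$$

By (10), a live $v$ is deficient only if one of $1-x^*(v)$, $F_v(0)-F_v(t^\circ)$ and $F_v^{\rm sp}$ exceeds $1/(4L)$. The element $v$ is live at $t^\circ$ with probability $m_v(0)\le p_v$. Markov's inequality now gives our last lemma.

**Lemma 4.** *The expected number of deficient elements at $t^\circ$ is at most* $L^{O(1)}\big(\mathrm{loss}+\eta\tau+\eta\,p(W)\big)$.

## 4 Proofs of main theorems

We need some facts about $\gamma$. Its inverse is $u(\gamma)=\gamma/(\gamma-1-\ln\gamma)$. This function is increasing, and
$$u''(\gamma)=\frac{1-\gamma+(1-2\gamma)\ln(1/\gamma)}{\gamma(\gamma-1-\ln\gamma)^3}\ge0 .$$
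For $\gamma>1/2$, the inequality follows from $\ln(1/\gamma)\le(1-\gamma)/\gamma$. So $\gamma(u)$ is increasing, concave and subadditive.

Moreover, $\gamma(u)\le\sqrt u$ and $1-\gamma(u)=O(u^{-1/2})$. Integration by parts gives, as $U\to\infty$,
$$\int_0^U\gamma(u)\frac{du}u=\gamma(U)\ln U-\int_0^{\gamma(U)}\ln u(\gamma)\,d\gamma=\ln U-C+o(1).\tag{11}$$

**Proof of Theorem 3.** Ignore the cutting of pieces for the moment. By (4), everything bought up to time $T$ of the tilting phase has expected cost at most $(\ln(k/L^2)+o(1))\tau$.

Consider a checkpoint $t^\circ=T+s$. By Lemmas 1, 3 and 4, failed scores and deficient elements add at most $L^{O(1)}\eta\tau$ to the expected total rate. By Lemma 2, the other sets contribute at most
$$(1+1/L)^2\,\mathbb E\sum_Sx_S\,\gamma\Big(\frac{p(S^*)e^{-s}+1/L}{L'}\Big).$$
We have $\mathbb E\sum_Sx_Sp(S^*)\le\mathbb Ep(W)\le L^2\tau$. By Jensen's inequality and subadditivity, the expected total rate is at most
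$$\big(\gamma(L^2e^{-s}/L')+O(1/L)\big)\tau .$$
The parameter $s$ runs over an interval of length $O(\ln L)$ in steps of $\eta$. By (11), the expected cost of the tilting phase after time $T$ is therefore at most
$$\Big(\int_0^{L^2/L'}\gamma(u)\frac{du}u+o(1)\Big)\tau=\big(\ln(L^2/L')-C+o(1)\big)\tau .$$

Cutting raises the total rate by at most $8/R$ times the live reference mass. That mass has expectation at most $L^2\tau$, so cutting costs $O(TL^2/R)\tau=o(\tau)$ in total.

At the end, at most $L^{-3}\,\mathbb Ep(W)\le\tau/L$ elements of $W$ are live in expectation. With Lemma 1, the final phase costs $o(\tau)$.

The total is $(\ln k-\ln L'-C+o(1))\tau$, and $\ln L'=\ln\ln\ln k+o(1)$.

It remains to bound $C$. The function $s^2-4s+6-(6+2s)e^{-s}$ is convex on $[0,\infty)$ and vanishes at $0$ together with its derivative. So it is nonnegative, which means that
$$s-1+e^{-s}\le\frac{s^2/2}{1+s/3}.$$
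Substitute $u=e^{-s}$ in the definition of $C$, and write $\gamma_{\rm E}$ for Euler's constant. Then
$$C\ge-1+2\gamma_{\rm E}+\ln2+\int_0^\infty\frac{e^{-s}}{3+s}\,ds\ge2\gamma_{\rm E}+\ln2-\frac34>1.09,$$
where the second step is Jensen's inequality. ∎

**Proof of Theorem 4.** Here $\tau=n/k$. Put $\ell=\max(L,\ln(N/\tau))=(1+o(1))L$ and $s(u)=u/\gamma(u/\ell)\ge u$. When $u\tau$ elements are uncovered, define the potential
$$\tau\int_1^{\max(u,1)}\frac{dw}{s(w)}.$$

Suppose $u\ge1$, and write $s=s(u)$ and $\kappa=s/u$. Then $u\,h(\kappa)=\ell$, so $s\ln\kappa\ge\ell$. The number $\nu$ of uncovered elements in the next sample is hypergeometric with mean $u$. Hence $\mathbb E\kappa^\nu\le e^{u(\kappa-1)}=\kappa^se^{-\ell}$, and
$$\mathbb E\,\frac{(\nu-s)^+}{s}\le\frac{e^{-\ell}}{s\ln\kappa}\le\frac{e^{-\ell}}\ell .$$

Accepting the sample lowers the potential by at most $(1+\varepsilon_n)\big(1+(\nu-s)^+/s\big)$, where $\varepsilon_n\to0$ as $n\to\infty$ for fixed $k$. A singleton lowers it by at most $1$. The potential must fall to $0$, so the expected cost is at least
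$$\frac{\tau}{1+\varepsilon_n}\int_1^k\gamma(w/\ell)\frac{dw}w-\frac{Ne^{-\ell}}\ell .$$
By (11) and $\gamma(u)\le\sqrt u$, this is $(\ln(k/\ell)-C-o(1))\tau$ for sufficiently large $n$. ∎

## 5 Extensions

By Markov's inequality, the best of $kr$ independent runs satisfies the bound of Theorem 3, with a slightly larger $o(1)$, with probability at least $1-2^{-r}$. The theorem also gives the same upper bound on the integrality gap of the standard relaxation of unweighted $k$-set cover.

Our estimates take effect only for extremely large $k$, and they do not cover weighted instances. Theorem 4 concerns scanning rules only and is not a hardness result. Its proof leaves room for a further saving of $\ln a$ with $(\ln k)^a$ samples per unit of fractional cost. We do not know whether any $a>1$ can be exploited on all instances. The gap to the hardness bound of [20] also remains open.
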